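\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\der}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\card}{card}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defin}[prop]{Definition}
\newtheorem{theo}[prop]{Theorem}

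\title{Minimax estimation of stationary determinantal point processes with polynomially decaying kernels from a single realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary determinantal point process (DPP) on $\R^d$ or $\Z^d$ is observed once, in a window of volume $n$ comparable to a cube. Its real kernel is an unknown function of size $O(\|x\|^{-\beta})$, $\beta>d$, with a spectral density bounded away from $1$. We assume that the spectral density is $O(\|\xi\|^{-d-2\sigma})$ for some $\sigma>0$ (on $\R^d$), or that the kernel is bounded below at nearest neighbours (on $\Z^d$). We prove that the minimax integrated squared error for the spectral density has the exact order $\log\log n/(\log n)^{2\beta-d+1}$. The distribution of the process is much easier to estimate. Suppose in addition that the spectral density is bounded below (on $\Z^d$), or that the kernel is a smooth perturbation of a Whittle-Mat\'ern kernel with a comparable spectral density (on $\R^d$). Then the minimax Kullback-Leibler risk per unit volume, among estimators with values in the class, has the exact order $n^{-1+d/(4\beta)}$. On this class, maximum likelihood over a finite sieve attains both rates.
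\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) go back to Macchi \cite{Macchi} and have become standard models of repulsion in spatial statistics \cite{LMR}, machine learning \cite{KT} and image processing \cite{Launay}. This paper deals with the estimation of a stationary DPP on $\R^d$ or $\Z^d$ when no finite-dimensional model is assumed. The data consist of a single point pattern in a window $W$ whose volume $n$ tends to infinity.

A stationary DPP is specified by a covariance function $K$, its kernel, or equivalently by the spectral density $\hat K$. Poinas and Lavancier \cite{PL} used $\hat K$ to build an explicit approximation of the likelihood. They justified it on $\Z^d$ for compact parametric families such that $0<\hat K<1$ and $K(x)=O(\|x\|^{-\beta})$ with $\beta>d$. They also observed that the whole kernel may be taken as the parameter of the likelihood. This raises the question of how much one pattern reveals about such a kernel. The analogy with Gaussian fields suggests an answer. For a Gaussian field on $\Z^d$ with covariance $K$, truncating the empirical covariance estimates $\hat K$ with the usual squared error $n^{-1+d/(2\beta)}$.

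We show that the analogy fails in two opposite ways. On the one hand, the minimax rate for $\hat K$ is only $\log\log n/(\log n)^{2\beta-d+1}$. This holds on a class $\Theta_0$ defined by decay bounds on $K$ and $\hat K$ and a non-degeneracy condition. On the other hand, the distribution of the process and the function $K^2$ have the minimax rate $n^{-1+d/(4\beta)}$, which is faster than the Gaussian one. We prove this on a subclass $\Theta_1$. On $\Z^d$ it only requires a lower bound on $\hat K$, while on $\R^d$ it consists of smooth perturbations of Whittle-Mat\'ern kernels.

The fast rate comes from an information inequality: a change of the kernel at lag $x$ enters the Kullback-Leibler divergence with the weight $(1+\|x\|)^{-2\beta}$. As stressed in \cite{PL}, the likelihood on $\R^d$ is hard to control because its matrix degenerates when two points come close. We avoid this matrix by writing the score in terms of a Green operator with Dirichlet conditions at the observed points, for which we obtain bounds that hold for every configuration. The slow rate is due to the signs of $K$. We determine how far from the origin, and how sparse, the set where two nearly indistinguishable kernels have opposite signs must be.

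Earlier guarantees for kernel estimation concern other settings. For one pattern in a growing window, Biscio and Lavancier \cite{BL17} treat parametric contrast estimators. Nonparametric estimation from independent copies of a finite DPP is studied by Baraud \cite{Ba13,Ba26} and by Fanuel and Bardenet \cite{FB}. The closest result is in \cite{Ba26}, which gives upper bounds for the distribution and for $K^2$ on a fixed torus, in terms of the smoothness of $K$ at the origin, and for $K$ when it is bounded below. Dependence within the data and the tail of the kernel, which drive our rates, do not arise there. On a finite space, it is known from \cite{Urschel,Brunel} that signs carried by long cycles need exponentially many samples. Our logarithmic lower bound builds on this idea. The new difficulty is that stationarity repeats each lag everywhere, which creates many more cycles.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} states the two rates and the inequalities behind them. We relate them to the usual models in Section~\ref{sec:appli} and conclude in Section~\ref{sec:conc}. The proofs are in Section~\ref{sec:proofs}, with three technical lemmas deferred to the appendix.

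\section{Definitions and notation}\label{sec:def}

The space $\X$ is $\R^d$ or $\Z^d$, with the Lebesgue or counting measure $\nu$, and $|W|=\nu(W)$. The Fourier transform $\hat f(\xi)=\int f(x)e^{-2i\pi\langle x,\xi\rangle}\der\nu(x)$ is defined on $\X^*=\R^d$ or $[0,1]^d$. For a function $K$ on $\X$ we also write $K(x,y)=K(y-x)$. The corresponding integral operator is $\K$, and $\K_W$ is its compression to $L^2(W)$. For a finite set $\omega$, $K[\omega]$ is the matrix $(K(x,y))_{x,y\in\omega}$.

\begin{defin}
Let $K$ be real, even, continuous and integrable, with $0\leq\hat K\leq1$. The stationary DPP with kernel $K$ is the simple point process $X$ whose joint intensities are $\omega\mapsto\det K[\omega]$. Its distribution and expectation are denoted by $\PP_K$ and $\E_K$.
\end{defin}

For a bounded function $z$ supported in a bounded set $\Lambda$, we have $\E_K\prod_{x\in X}(1+z(x))=\det(\I+z\K_\Lambda)$, see \cite{ST}. If $\sup\hat K<1$, the likelihood of $X\cap W$ is, up to a factor independent of $K$,
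\begin{equation}\label{lik}
p_K(\omega)=\det(\I-\K_W)\det L_{[W]}[\omega],
\end{equation}
where $L_{[W]}$ is the kernel of $\K_W(\I-\K_W)^{-1}$, see \cite{Macchi,PL}.

We use two known facts about DPPs with Hermitian, locally trace class kernels.

\emph{Domination} \cite{Lyons,Goldman}. If $0\leq\K_1\leq\K_2\leq\I$, the two DPPs can be coupled so that $X_1\subset X_2$. They then differ in a set $V$ with probability at most $\int_V(K_2-K_1)(y,y)\der\nu(y)$.

\emph{Concentration} \cite[Section 3]{PP}. If $X$ has mean cardinality $\mu<\infty$ and $f$ changes by at most $1$ when a point is added, then
\begin{equation}\label{conc}
\PP(|f(X)-\E f(X)|>t)\leq5\exp\Big(-\frac{t^2}{16(t+2\mu)}\Big).
\end{equation}

Finally, with $n=|W|$, the Kullback-Leibler divergence per unit volume is
\[
\D(K,K')=\frac1n\,\E_K\log\frac{p_K}{p_{K'}}(X\cap W).
\]
For an integer $\ell\geq1$, $\tau_\ell(K,K')$ is the total variation distance between the laws of $X\cap[0,\ell)^d$ under $\PP_K$ and $\PP_{K'}$.

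\section{Nonparametric estimation of DPPs}\label{sec:main}

\subsection{Classes of kernels}

Fix $\beta>d$, $\sigma>0$, $A>0$, $c_0>0$ and $M<1$. Set $u(x)=(1+\|x\|)^{-\beta}$ and $s=\sigma+d/2$. Let $w(\xi)=(1+\|\xi\|^2)^{-s}$ if $\X=\R^d$, and $w=1$ if $\X=\Z^d$. The Whittle-Mat\'ern kernel $K^{\rho,\alpha}$ with shape $\sigma$ has value $\rho$ at the origin and spectral density proportional to $(1+\|2\pi\alpha\xi\|^2)^{-s}$. Put $k=\lfloor2s\rfloor+d+1$ and fix an integer $m>k+2\beta$.

\begin{defin}
The class $\Theta_0$ consists of the real, even, continuous functions $K$ such that
\[
|K|\leq Au,\qquad 0\leq\hat K\leq\min(M,Aw),\qquad K(0)\geq c_0,
\]
and, if $\X=\Z^d$, $K(x)\geq c_0$ for $\|x\|=1$.

The class $\Theta_1$ consists of the $K\in\Theta_0$ such that $\hat K\geq c_0w$ and, if $\X=\R^d$,
\[
K=K^{\rho,\alpha}+T,\qquad\rho,\alpha\in[c_0,A],
\]
where $T$ is $C^m$ and its derivatives of order $0$ to $m$ are bounded by $Au$.
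\end{defin}

Some sign condition is needed on $\Z^d$, since $K(x)$ and $(-1)^{x_1}K(x)$ define the same DPP. To exclude trivial classes we fix a reference kernel $K^\circ$. On $\R^d$ it is any $K^{\rho,\alpha}$ whose spectral density has maximum less than $1$. On $\Z^d$ it is $\frac12\one_{x=0}+\frac1{8d}\one_{\|x\|=1}$. We assume that $K^\circ$ satisfies the definition of $\Theta_1$ with constants $(A/2,2c_0,M')$ for some $M'<M$. This is true once $A$, $1/c_0$ and $M$ are large enough.

\medskip
\noindent{\bf Condition $(\mathcal W)$}: $W$ is compact, contains a cube of $\X$ with side $n^{1/d}/A_0$ and is contained in a cube with side $A_0n^{1/d}$, for a fixed $A_0$.
\medskip

This condition is assumed throughout, and $n$ is taken large enough. The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the quantities fixed above. They may change from line to line.

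\subsection{Minimax rates}

\begin{theo}\label{th:law}
With the infima taken over $\Theta_1$-valued estimators based on $X\cap W$,
\[
\inf_{\tilde K}\sup_{K\in\Theta_1}\E_K\,\D(K,\tilde K)\ \asymp\ \inf_{\tilde K}\sup_{K\in\Theta_1}\E_K\|\tilde K^2-K^2\|_2^2\ \asymp\ n^{-1+d/(4\beta)}.
\]
Both rates are attained by a maximizer of the likelihood \eqref{lik} over a deterministic finite set $\mathcal N_n\subset\Theta_1$.
\end{theo}

\begin{theo}\label{th:spec}
For $\Theta=\Theta_0$ and for $\Theta=\Theta_1$, with the infimum taken over all estimators based on $X\cap W$,
\[
\inf_{\tilde\varphi}\sup_{K\in\Theta}\E_K\|\tilde\varphi-\hat K\|_2^2\ \asymp\ \frac{\log\log n}{(\log n)^{2\beta-d+1}}.
\]
On $\Theta_1$, the rate is attained by the Fourier transform of the estimator of Theorem~\ref{th:law}.
\end{theo}

By Plancherel's identity, Theorem~\ref{th:spec} also gives the minimax rate for $K$.

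\subsection{Information inequalities}

For a function $H$ and $j\in\Z^d$, define the \emph{local size} $h(j)$ of $H$ as follows. On $\Z^d$, $h(j)=|H(j)|$. On $\R^d$, $h(j)$ is the $C^k$ norm of $H$ on the cube $j+[-3,3]^d$. The exponent $4\beta$ comes from the weight $u^2$ in the next bound.

\begin{prop}\label{p:KL}
Let $K,K'\in\Theta_1$, with the same $(\rho,\alpha)$ if $\X=\R^d$, and let $h$ be the local size of $K-K'$. Then
\[
\D(K,K')\lesssim\sum_{j\in\Z^d}u(j)^2h(j)^2.
\]
\end{prop}

The following two results replace the independence that is available for repeated samples.

\begin{prop}\label{p:exp}
For all $K,K'\in\Theta_1$, $\ \E_K\big[(p_{K'}/p_K)^{1/4}\big]\leq\exp(-cn\D(K,K'))$.
\end{prop}

\begin{prop}\label{p:local}
For all $K,K'\in\Theta_1$ and $\ell\leq cn^{1/d}$,
\begin{align}
\tau_\ell(K,K')&\lesssim\big(\ell^d\D(K,K')\big)^{1/2}+\ell^{2d-2\beta},\label{tv}\\
\|K^2-K'^2\|_2^2&\lesssim\D(K,K')+1/n.\label{pcf}
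\end{align}
\end{prop}

The last two results describe how well the distribution determines the kernel.

\begin{prop}\label{p:stab}
Let $K,K'\in\Theta_0$, $q\geq C$ and $\ell\geq q^4$. If $\tau_\ell(K,K')\leq e^{-q}$, then
\[
\|K-K'\|_2^2\lesssim q^{d-1-2\beta}\log q.
\]
\end{prop}

\begin{prop}\label{p:pair}
There exist $K_+,K_-\in\Theta_1$, depending on $n$, such that
\[
\|K_+-K_-\|_2^2\asymp\frac{\log\log n}{(\log n)^{2\beta-d+1}}
\qquad\text{and}\qquad
\sup_{\omega\subset W}\Big|\log\frac{p_{K_+}}{p_{K_-}}(\omega)\Big|\lesssim\frac1n.
\]
\end{prop}

\section{Application to standard families}\label{sec:appli}

Consider the families of \cite[Table 1]{PL} below their maximal intensity. For suitable constants, $\Theta_0$ contains the Gaussian kernels, the Whittle-Mat\'ern kernels with shape at least $\sigma$, and the Cauchy kernels if $\beta\leq d+1$. The class $\Theta_1$ contains $K^{\rho,\alpha}$ and its sums with such Gaussian or Cauchy kernels, as long as the spectral density stays below $1$. The Bessel kernel decays too slowly to be covered.

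The kernels of Proposition~\ref{p:pair} have the form $K^\circ\pm H$ with $H\to0$. The logarithmic barrier is thus present near every Whittle-Mat\'ern model below maximal intensity. A polynomial rate for the spectral density of such a model relies on the parametric assumption.

Propositions~\ref{p:KL} and \ref{p:local} also bear on the comparison, made by simulation in \cite{PL}, between the likelihood and the pair correlation function $1-K^2/K(0)^2$. On $\Z^d$, if $K,K'\in\Theta_1$ are both at least $cu$, then $u|K-K'|\lesssim|K^2-K'^2|$, so
\[
\D(K,K')+1/n\asymp\|K^2-K'^2\|_2^2+1/n.
\]
For these kernels, the first two moments determine the order of the divergence down to the scale $1/n$.

\section{Conclusion}\label{sec:conc}

On $\Theta_1$, one pattern determines the distribution of a stationary DPP at a fast polynomial rate, and its spectral density only at a logarithmic rate. The latter rate is also exact on the larger class $\Theta_0$. Our estimators search over large finite sets that depend on the class, and we do not claim that they are practical. We do not know whether the maximizer of the likelihood over all of $\Theta_1$, or of its approximation in \cite{PL}, attains the rate of Theorem~\ref{th:law}. Whether that theorem extends to smooth kernels on $\R^d$ without a Whittle-Mat\'ern component is also open.

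\section{Proofs of Section \ref{sec:main}}\label{sec:proofs}

\subsection{Green operators and the score}

Let $\HH$ be the real Hilbert space with squared norm $\int_{\X^*}|\hat f|^2/w$, that is $H^s(\R^d)$ or $\ell^2(\Z^d)$. Let $\HH^*$ be its dual for the $L^2$ pairing. The Dirac masses are bounded in $\HH^*$, so a bounded operator $B:\HH^*\to\HH$ has a bounded continuous kernel $B(x,y)=\langle\delta_x,B\delta_y\rangle$.

Fix a smooth even $\chi\geq0$, supported in $(-1,1)^d$, whose translates $\chi_a=\chi(\cdot-a)$ satisfy $\sum_{a\in\Z^d}\chi_a^2=1$. Put $U_a=a+(-1,1)^d$. For an operator $B$ between any two of $\HH$ and $\HH^*$, set $|B|(a,b)=\|\chi_aB\chi_b\|$. We call $B$ \emph{localized} if $|B|(a,b)\lesssim u(a-b)$. Since
\[
|BB'|(a,b)\leq\sum_i|B|(a,i)\,|B'|(i,b)\qquad\text{and}\qquad u*u\lesssim u,
\]
products of localized operators are localized. For $B:\HH^*\to\HH$, we also have $|B(x,y)|\lesssim\max\{|B|(a,b):x\in U_a,\ y\in U_b\}$.

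Let $K\in\Theta_1$. Then $\K:\HH^*\to\HH$ is an isomorphism. It is localized by Lemma~\ref{a:trace}, because the derivatives of $K^{\rho,\alpha}$ decay exponentially away from the origin. By Lemma~\ref{a:inv}, $\K^{-1}$ is localized. For a bounded Borel set $D$, the operator $Q=\K^{-1}-\one_D$ is therefore localized. It satisfies $(1-M)\K^{-1}\leq Q\leq\K^{-1}$, so $\langle f,Qf\rangle\asymp\|f\|_\HH^2$.

For a finite set $\omega$, let $\HH_\omega$ be the subspace of functions vanishing on $\omega$. Let $\Gamma_\omega=\Gamma_\omega^D:\HH^*\to\HH$ be the inverse of the form $Q$ on $\HH_\omega$. Thus $\Gamma_\omega\phi$ is the element $f\in\HH_\omega$ such that $\langle g,Qf\rangle=\langle g,\phi\rangle$ for all $g\in\HH_\omega$, and
\begin{equation}\label{var}
\langle\phi,\Gamma_\omega\phi\rangle=\sup_{f\in\HH_\omega}\big(2\langle\phi,f\rangle-\langle f,Qf\rangle\big).
\end{equation}
By Lemma~\ref{a:inv}, $\Gamma_\omega^D$ is localized, uniformly in $D$ and $\omega$. By \eqref{var}, it decreases with $\omega$, increases with $D$, and its compression to $L^2(\X\setminus D)$ is at most $M$. Explicitly, $\Gamma_\emptyset=(\I-\K\one_D)^{-1}\K$, whose kernel on $D^2$ is $L_{[D]}$, and
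\begin{equation}\label{schur}
\Gamma_\omega(x,y)=\Gamma_\emptyset(x,y)-\Gamma_\emptyset(x,\omega)\,\Gamma_\emptyset[\omega]^{-1}\,\Gamma_\emptyset(\omega,y).
\end{equation}

Given $X\cap D=\omega$, the process $X\setminus D$ is the DPP with kernel $\Gamma_\omega^D$. This is a form of the known conditioning formulas \cite{ST,GY}. To check it, expand in $g$ the identity
\[
\E_K\prod_{X\cap D}g\prod_{X\setminus D}(1+g)=\det\big(\I+(g-\one_D)\K\big)=\det(\I-\K_D)\det(\I+g\Gamma_\emptyset)
\]
and use \eqref{schur}.

For a function $F$ of the configuration, write $\Delta_aF(\omega)=F(\omega)-F(\omega\setminus U_a)$.

\begin{lem}\label{l:diff}
Uniformly in $D$ and $\omega$,
\begin{align*}
|\Delta_a\Gamma|(i,j)&\lesssim u(i-a)u(a-j),\\
|\Delta_a\Delta_b\Gamma|(i,j)&\lesssim u(a-b)\big(u(i-a)u(b-j)+u(i-b)u(a-j)\big).
\end{align*}
\end{lem}

\begin{proof}
Let $\omega'=\omega\setminus U_a$ and $E=\Gamma_{\omega'}-\Gamma_\omega$. The operator $\Gamma_\omega Q$ is the identity on $\HH_\omega$, and $\HH_\omega\subset\HH_{\omega'}$. With the symmetry of the operators, this shows that $EQE=E$ and that $EQ$ vanishes on $\HH_\omega$. The function $\psi=\sum_{\|a'-a\|_\infty\leq1}\chi_{a'}^2$ equals $1$ on $U_a$, so $(1-\psi)E$ takes values in $\HH_\omega$. Hence $E=EQ\psi E$. The first bound follows because $EQ$ and $E$ are localized.

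Define $E'$ in the same way from $\omega\setminus U_b$. Then $F=E'-E$ equals $\Delta_a\Delta_b\Gamma$, and
\[
F=FQ\psi E'+EQ\psi F.
\]
Since $F$ is also a difference of two values of $\Delta_b\Gamma$, we have $|F|(i,j)\lesssim u(i-b)u(b-j)$. Inserting this in the right-hand side gives the second bound.
\end{proof}

Now take $D=W$ and define
\[
G(\omega)=\K^{-1}-\K^{-1}\Gamma_\omega\K^{-1}:\HH\to\HH^*.
\]
This operator is symmetric and localized, and it satisfies both bounds of Lemma~\ref{l:diff}.

\begin{lem}\label{l:score}
Let $B:\HH^*\to\HH$ be symmetric and trace class, with $\|B\|\leq c$. For $|t|\leq1$, the operator $\K+tB$ defines a DPP. Its likelihood $p_t$ and its operator $G_t$ satisfy
\[
\partial_t\log p_t=\tr(G_tB),\qquad G_t=G(\I+tBG)^{-1}.
\]
\end{lem}

\begin{proof}
For small $c$, $\K+tB$ is coercive on $\HH^*$, has norm less than $1$ on $L^2$ and has a continuous kernel. So it defines a DPP, and the formulas above apply to it. The derivatives are computed in the same way at every $t$, and we take $t=0$. We have $\partial_t\K^{-1}=-\K^{-1}B\K^{-1}$, hence $\partial_t\Gamma_\omega=\Gamma_\omega\K^{-1}B\K^{-1}\Gamma_\omega$ and $\partial_tG=-GBG$. This equation gives the formula for $G_t$. Next, $G(\emptyset)=-\one_W(\I-\K\one_W)^{-1}$, so the first factor of \eqref{lik} has logarithmic derivative $\tr(G(\emptyset)B)$. By \eqref{schur}, that of $\det\Gamma_\emptyset[\omega]$ is $\tr\big(\K^{-1}(\Gamma_\emptyset-\Gamma_\omega)\K^{-1}B\big)$. Their sum is $\tr(G(\omega)B)$.
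\end{proof}

Below, $I_W=\{a:U_a\cap W\neq\emptyset\}$ and $\psi_W=\sum_{a\in I_W}\chi_a^2$. Then $\card I_W\lesssim n$ and $\psi_W=1$ on $W$. A perturbation $\mathcal H$ of $\K$ may be replaced by $\psi_W\mathcal H\psi_W$ without changing the likelihood. For a $C^k$ function $H$, the latter operator is trace class by Lemma~\ref{a:trace}.

\subsection{Proof of Proposition \ref{p:KL}}

Consider a path $(K_t)_{0\leq t\leq t_1}$ in $\Theta_1$, possibly with less restrictive constants $A,c_0,M$. Assume that $K_t-K_0$ is continuously differentiable in $t$ for the local $C^k$ norms. Let $H_t=\partial_tK_t$, with local size $h_t$. By Lemma~\ref{l:score}, the score is
\[
S_t=\partial_t\log p_{K_t}=\sum_{a,b\in I_W}S_t^{ab},\qquad S_t^{ab}=\tr(\chi_aG_t\chi_b\cdot\chi_b\mathcal H_t\chi_a).
\]
Lemma~\ref{a:trace} gives $|S_t^{ab}|\lesssim(uh_t)(a-b)$. Scores are thus bounded, and we may differentiate under expectations. Since $\E_{K_t}S_t=0$, the derivative of $\E_{K_t}\log(p_{K_t}/p_{K_0})$ is $\E_{K_t}[S_t\log(p_{K_t}/p_{K_0})]$. Therefore
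\begin{equation}\label{path}
n\D(K_{t_1},K_0)=\int_0^{t_1}\int_0^t\E_{K_t}[S_tS_{t'}]\,\der t'\,\der t.
\end{equation}

The key point is that $2S_t^{ab}$ is itself the score in the direction $\chi_b^2\mathcal H_t\chi_a^2+\chi_a^2\mathcal H_t\chi_b^2$. This perturbation leaves the kernel unchanged on $(W\setminus U_a)^2$, so it does not change the law of $X\cap W\setminus U_a$. Under $\PP_{K_t}$, the variable $S_t^{ab}$ is therefore orthogonal to every bounded function of $X\cap W\setminus U_a$. The same holds for $U_b$. Consequently
\[
\E_{K_t}[S_t^{ab}S_{t'}]=\E_{K_t}[S_t^{ab}\,\Delta_a\Delta_bS_{t'}].
\]
Lemmas~\ref{l:diff} and \ref{a:trace} give $|\Delta_a\Delta_bS_{t'}|\lesssim u(a-b)\,(u*h_{t'})(a-b)$. Summing over $a$ and $b$,
\begin{equation}\label{cov}
|\E_{K_t}[S_tS_{t'}]|\lesssim n\sum_{i,j}h_t(i)\,u(i)^2\,u(i-j)\,h_{t'}(j).
\end{equation}

Let $H=K-K'$, and suppose first that $\sum_jh(j)\leq c_1$ for a small constant $c_1$. We change the short lags before the long ones. Take a smooth $\zeta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set
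\[
K_t(x)=K'(x)+\zeta\big(t-\sqrt{1+\|x\|^2}\big)H(x).
\]
Then $|\hat K_t-\hat K'|\lesssim c_1w$, so the path is admissible. For large $t_1$, the kernels $K_{t_1}$ and $K$ agree on $W^2$. Moreover $h_t(j)\lesssim h(j)\one_{|t-\|j\||\leq C}$. As $t'\leq t$ in \eqref{path}, only pairs with $\|j\|\leq\|i\|+C$ contribute, and for these $u(i)\lesssim u(j)$. By Young's inequality,
\[
\D(K,K')\lesssim\sum_{i,j}(uh)(i)\,u(i-j)\,(uh)(j)\lesssim\sum_ju(j)^2h(j)^2.
\]

Suppose now that $\sum_jh(j)>c_1$. Since $h\lesssim u$, a fixed finite set of indices contributes at least $c_1/2$ to this sum, so $\sum u^2h^2\gtrsim1$. On the other hand, \eqref{path} and \eqref{cov} along the segment from $K'$ to $K$ give $\D(K,K')\lesssim1$. \qed

\subsection{Proof of Proposition \ref{p:exp}}

\emph{Step 1: conditional intensities.} Order $W$ by the first coordinate on $\R^d$, and lexicographically on $\Z^d$. Let $D_y$ be the part of $W$ strictly before $y$. The intensity at $y$ given the past is
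\[
\lambda(y)=\Gamma^{D_y}_{X\cap D_y}(y,y).
\]
Define $\lambda'$ likewise from $K'$. Both are bounded, and $\lambda\asymp\lambda'$ by \eqref{var}. Set $g(y;X)=|\sqrt{\lambda(y)}-\sqrt{\lambda'(y)}|$ and $Z=\int_Wg^2\der\nu$. We claim that
\begin{equation}\label{hell}
n\D(K,K')\lesssim\E_KZ,\qquad\E_K\big[(p_{K'}/p_K)^{1/2}e^{Z/2}\big]\leq1.
\end{equation}

On $\R^d$, view the first coordinate as time and the others as marks. Then $p_K=e^{-\int_W\lambda}\prod_{y\in X\cap W}\lambda(y)$, see \cite[Sections 7.2 and 7.3]{DVJ}. Thus
\[
n\D(K,K')=\E_K\int_W\big(\lambda\log(\lambda/\lambda')-\lambda+\lambda'\big)\lesssim\E_KZ.
\]
Also, $\sqrt{p_Kp_{K'}}\,e^{Z/2}$ is the likelihood of the process with conditional intensity $\sqrt{\lambda\lambda'}$, so it integrates to $1$. On $\Z^d$, the sites are successive Bernoulli variables with parameters $\lambda\asymp\lambda'$, both at most $M$. Their divergence is $O(g^2)$ and their Hellinger affinity is at most $e^{-g^2/2}$. This proves \eqref{hell} in both cases.

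By the Cauchy-Schwarz inequality, $\E_K[(p_{K'}/p_K)^{1/4}]\leq(\E_Ke^{-Z/2})^{1/2}$. It remains to prove
\begin{equation}\label{lowtail}
\E_KZ\lesssim-\log\E_Ke^{-Z/2}.
\end{equation}

\emph{Step 2: a coupling.} We adapt the method of Marton \cite{Marton} and Samson \cite{Samson}. Let $P$ be the law of $X\cap W$ under $\PP_K$, and let $\mu$ have density proportional to $e^{-Z/2}$ with respect to $P$. Split $W$ into the cells $W_a=W\cap(a+[-\frac12,\frac12)^d)$, and list the non-empty ones as $W_{a_1},\dots,W_{a_N}$. We construct $X\sim P$ and $Y\sim\mu$ such that $\pi_b=\PP(X\text{ and }Y\text{ differ in }W_b\mid X)$ satisfies
\begin{equation}\label{transport}
\sum_b\E\pi_b^2\lesssim\KL(\mu|P).
\end{equation}

Let $D$ be the union of the first $i$ cells, and let $\omega,\omega'\subset D$ differ only in $W_{a_i}$. Both $\Gamma^D_\omega$ and $\Gamma^D_{\omega'}$ are dominated by $\Gamma^D_{\omega\setminus U_{a_i}}$. By domination and Lemma~\ref{l:diff}, the two conditional laws of the remaining cells admit a coupling under which they differ in $W_b$ with probability $O(u(b-a_i)^2)$, for every $b$.

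Let $X^i$ have law $\mu$ on the first $i$ cells, and the conditional law under $P$ on the others. Couple $X^{i-1}$ and $X^i$ as follows. They share the first $i-1$ cells. In the $i$-th cell, use a maximal coupling of the conditional laws $P_i$ and $\mu_i$. If they agree there, they agree everywhere. Otherwise, use the coupling just described. Glue these couplings into a Markov chain from $X=X^0$ to $Y=X^N$.

Let $\kappa_i=\E_\mu\KL(\mu_i|P_i)$, so that $\sum_i\kappa_i=\KL(\mu|P)$. The variable
\[
\pi^i=\PP(X^i\neq X^{i-1}\mid X^{i-1})=(1-\der\mu_i/\der P_i)_+
\]
depends only on the first $i$ cells of $X^{i-1}$. Since $(1-t)_+^2\leq2(t\log t-t+1)$, we have $\E(\pi^i)^2\leq2\kappa_i$. Let $\pi_b^i$ be the probability, given $X^{i-1}$, that $X^i$ and $X^{i-1}$ differ in $W_b$. Then $\pi_b^i\leq\pi^i$, and the conditional mean of $\pi_b^i$ given the first $i$ cells is at most $Cu(b-a_i)^2\pi^i$. Hence
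\[
\E(\pi_b^i)^2\leq\E[\pi^i\pi_b^i]\lesssim u(b-a_i)^2\kappa_i.
\]
By the Markov property, $\pi_b\leq\sum_i\E[\pi_b^i\mid X]$. So $(\E\pi_b^2)^{1/2}\lesssim\sum_iu(b-a_i)\sqrt{\kappa_i}$, and Young's inequality gives \eqref{transport}.

\emph{Step 3: conclusion.} By Lemma~\ref{l:diff}, changing the configuration in $W_b$ changes $\lambda(y)$ and $\lambda'(y)$ by $O(u(y-b)^2)$. It therefore changes $g(y)$ by $O(u(y-b))$. Thus
\[
g(y;X)\leq\E[g(y;Y)\mid X]+C\sum_bu(y-b)\pi_b.
\]
Square, integrate in $y$ and take expectations. With \eqref{transport}, we get
\[
\E_KZ\lesssim\tfrac12\E_\mu Z+\KL(\mu|P)=-\log\E_Ke^{-Z/2},
\]
which is \eqref{lowtail}. \qed

\subsection{Proof of Proposition \ref{p:local}}

The window contains $N\gtrsim n/\ell^d$ cubes of side $\ell$ at mutual distance at least $\ell$. Let $V$ be one of them and $D$ the union of the preceding ones. Both $\K$ and $\Gamma_\omega^D$ are dominated by $\Gamma_\emptyset^D=\K+\K\one_D\Gamma_\emptyset^D$. For $y\in V$ and $\omega\subset D$, localization and Lemma~\ref{l:diff}, applied one $U_a$ at a time, give
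\[
(\Gamma_\emptyset^D-K)(y,y)+(\Gamma_\emptyset^D-\Gamma_\omega^D)(y,y)\lesssim\sum_{a:\,U_a\cap D\neq\emptyset}u(y-a)^2\lesssim\ell^{d-2\beta}.
\]
By domination, conditioning on $X\cap D$ moves the law of $X\cap V$ by $O(\ell^{2d-2\beta})$ in total variation. The same is true for $K'$. The chain rule for divergences and Pinsker's inequality yield $n\D(K,K')\geq2N(\tau_\ell-C\ell^{2d-2\beta})_+^2$, which is \eqref{tv}.

For \eqref{pcf}, we may assume that $\D(K,K')+1/n$ is small. By \eqref{tv}, we can choose $\ell$ with $\ell^{-d}\asymp\D(K,K')+1/n$ and $\tau_\ell\leq1/2$. Let $V=[0,\ell)^d\cap\X$. By Chebyshev's inequality, any statistic $F$ of $X\cap V$ then satisfies
\begin{equation}\label{cheb}
|\E_KF-\E_{K'}F|\leq3\sqrt{\var_KF}+3\sqrt{\var_{K'}F}.
\end{equation}
Write $\varrho=K(0)$ and $\varrho'=K'(0)$, and recall that $\var_K\sum_{x\in X}f(x)\leq\varrho\|f\|_2^2$. Taking for $F$ the number of points gives $(\varrho-\varrho')^2\lesssim\ell^{-d}$.

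Next let $f(x,y)=(K^2-K'^2)(x,y)\one_{x\neq y}$ on $V^2$. View $X$ as a counting measure and set
\[
F=\int f\,\der(X-\varrho\nu)^{\otimes2},\qquad F'=\int f\,\der(X-\varrho'\nu)^{\otimes2}.
\]
Then $\E_{K'}F'-\E_KF=\|f\|_2^2$. By Lemma~\ref{a:var}, $\var_KF$ and $\var_{K'}F'$ are $O(\|f\|_2^2)$. Moreover,
\[
F-F'=2(\varrho'-\varrho)\int f\,\der\big((X-\varrho'\nu)\otimes\nu\big)+(\varrho'-\varrho)^2\int f\,\der\nu^{\otimes2}.
\]
By the Cauchy-Schwarz inequality and the bound on $\varrho-\varrho'$, this has second moment $O(\|f\|_2^2)$ under $\PP_{K'}$. So \eqref{cheb} gives $\|f\|_2^2\lesssim\|f\|_2$, that is $\|f\|_2\lesssim1$. Hence
\[
\int_{\|x\|\leq\ell/2}(K^2-K'^2)^2\der\nu\lesssim\ell^{-d},
\]
where the term $x=0$ on $\Z^d$ is covered by the bound on $\varrho-\varrho'$. The integral over $\|x\|>\ell/2$ is $O(\ell^{d-4\beta})$, which is smaller. \qed

\subsection{Proof of Theorem \ref{th:law}}

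Put $R=n^{1/(4\beta)}$. The announced rate is $R^d/n=R^{d-4\beta}$.

\emph{The sieve.} Let $\X=\R^d$. By \cite{KoTi}, the unit ball of $C^m$ on a cube can be split into $\exp(C\epsilon^{-d/(m-k)})$ sets of $C^k$ diameter $\epsilon\leq1$. For each $j\in\Z^d$ with $1+\|j\|\leq R$, split in this way the possible restrictions of $T$ to $j+[-3,3]^d$ into sets of diameter $n^{-1/2}/u(j)$. Also split the range of $(\rho,\alpha)$ into squares of side $1/n$. The logarithm of the total number of cells is at most
\[
C\log n+C\sum_{1+\|j\|\leq R}\Big(\frac R{1+\|j\|}\Big)^{2\beta d/(m-k)}\lesssim R^d,
\]
because $m-k>2\beta$. On $\Z^d$, split the range of each $K(j)$ into intervals of the same lengths $n^{-1/2}/u(j)$. The summand becomes $1+\log(R/(1+\|j\|))$, and the sum is again $O(R^d)$. Let $\mathcal N_n$ contain one element of $\Theta_1$ from each cell that meets $\Theta_1$.

Let $K^\flat\in\mathcal N_n$ be in the cell of $K$. We claim that
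\begin{equation}\label{approx}
\D(K,K^\flat)\lesssim R^d/n+\sum_{1+\|j\|>R}u(j)^4\lesssim R^d/n.
\end{equation}
On $\Z^d$ this is Proposition~\ref{p:KL}. On $\R^d$, let $K''$ have the Whittle-Mat\'ern part of $K$ and the smooth part of $K^\flat$. Then $|\hat K''-\hat K^\flat|\lesssim w/n$. So Proposition~\ref{p:KL}, with slightly less restrictive constants, gives \eqref{approx} for $K''$. The forms $Q$ of $K''$ and $K^\flat$ agree up to a factor $1+O(1/n)$. By \eqref{var}, so do their matrices $L_{[W]}[\omega]$. Their Fredholm log-determinants differ by $O(n\|\hat K''-\hat K^\flat\|_1)=O(1)$. Hence $\E_K\log(p_{K''}/p_{K^\flat})\lesssim1$, and \eqref{approx} follows.

\emph{Upper bounds.} We follow the argument of Barron and Cover \cite{BC}. If $\tilde K$ maximizes the likelihood over $\mathcal N_n$, then $p_{\tilde K}\geq p_{K^\flat}$ at the observed pattern. So
\[
cn\D(K,\tilde K)\leq\log\sum_{K'\in\mathcal N_n}e^{cn\D(K,K')}\Big(\frac{p_{K'}}{p_K}\Big)^{1/4}+\frac14\log\frac{p_K}{p_{K^\flat}}.
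\]
By Jensen's inequality and Proposition~\ref{p:exp}, the right-hand side has mean at most $\log\card\mathcal N_n+n\D(K,K^\flat)/4\lesssim R^d$. This bounds the first risk, and \eqref{pcf} then bounds the second.

\emph{Lower bounds.} Let $S=(2\Z)^d\cap[R,2R]^d$ and $\epsilon=c_2R^{-\beta}$. For small $c_2$, all the kernels
\[
K^\circ+\epsilon\sum_{j\in S}e_j(\chi_j+\chi_{-j}),\qquad e\in\{0,1\}^S,
\]
belong to $\Theta_1$, since the perturbation has Fourier transform $O(R^{d-\beta}w)$. The bumps have disjoint supports and $K^\circ\geq0$. Changing one $e_j$ therefore changes $K^2$, on the corresponding support, by at least $c\epsilon^4$ in squared norm. By Proposition~\ref{p:KL}, the two laws on $W$ have divergence at most $Cn\epsilon^2R^{-2\beta}=Cc_2^2$. Assouad's lemma \cite[Theorem 2.12]{Tsy} bounds the risk for $K^2$ below by $c\epsilon^4\card S\asymp R^d/n$. As $R\to\infty$, \eqref{pcf} transfers this bound to $\D$. \qed

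\subsection{Proof of Proposition \ref{p:stab}}

We first show that the distribution determines products of signs along walks. No assumption is made on the chords of the walk.

\begin{lem}\label{l:walk}
There is $\gamma>0$ with the following property. Let $K,K'\in\Theta_0$ and let $0=y_0,y_1,\dots,y_J=x$ be points of $\X$, with $J\geq1$. Let $\Lambda$ be the union of the unit balls around them, and $\tau$ the total variation distance between the two laws of $X\cap\Lambda$.
\begin{itemize}
\item[(i)] We have $|K(x)^2-K'(x)^2|\leq e^{CJ}\tau^\gamma$.
\item[(ii)] Let $0<\eta\leq1/2$. Assume that $|K|$ and $|K'|$ are at least $\eta$ at each step $y_j-y_{j-1}$, and that no point lies in more than $1/\eta$ of the balls. If $\epsilon_j$ is the sign of $KK'$ at the $j$-th step, then
\[
|K(x)-\epsilon_1\cdots\epsilon_JK'(x)|\leq\eta^{-CJ}\tau^\gamma.
\]
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: squares.} Let $z$ be a complex function supported in $\Lambda$ with $\|z\|_\infty\leq4r_0$, where $r_0$ is a small constant. Let $F_z$ be the symmetric kernel of $\K(\I+z\K)^{-1}$ and let $\Phi(z)=\det(\I+z\K_\Lambda)$. Define $F'_z$ and $\Phi'$ from $K'$. Since $K$ is bounded and integrable, the Neumann series gives $\|F_z-K\|_\infty\lesssim\|z\|_\infty$. On $\R^d$, the bound $\hat K\leq Aw$ makes $K$, and hence $F_z$, uniformly H\"older continuous.

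The variable $\prod_{y\in X}(1+z(y))$ has second moment at most $e^{CJ}$ under both laws. So $|\Phi-\Phi'|\leq e^{CJ}\sqrt\tau$. The trace series gives $|\log\Phi|\lesssim J$. It follows that $|\log\Phi-\log\Phi'|\leq e^{CJ}\sqrt\tau$: this is trivial unless $\tau\leq e^{-CJ}$, and in that case $\Phi'/\Phi$ stays close to $1$ for all $z$. The second derivative of $\log\Phi$ in the directions $f$ and $g$ is
\[
-\iint f(y)g(y')F_z(y,y')^2\,\der\nu(y)\der\nu(y').
\]
Apply Cauchy's estimates with $f$ and $g$ the indicators of two sites, or of two balls of radius $t\leq1/2$. In the second case we get the pointwise bound $e^{CJ}\sqrt\tau\,t^{-2d}+Ct^c$, which we optimize in $t$. Thus
\begin{equation}\label{sq}
|F_z(y,y')^2-F'_z(y,y')^2|\leq\delta:=e^{CJ}\tau^\gamma
\end{equation}
whenever $\|z\|_\infty\leq2r_0$ and $y,y'$ are within distance $1/2$ of the walk. Taking $z=0$ proves (i).

\emph{Step 2: propagation of the sign.} Put $B_0=\{0\}$ and $B_J=\{x\}$. For $0<j<J$, let $B_j$ be the ball of $\X$ with centre $y_j$ and radius $\eta^C$. Let $\mathcal Z_j$ be the set of sums $z_1+\dots+z_{j-1}$, where $z_i$ is supported in $B_i$ and $\|z_i\|_\infty\leq r:=c\eta^2$. Such sums satisfy $\|z\|_\infty\leq c\eta$. For $v\in B_j$ and $y\in B_{j+1}$, the value $F_z(v,y)$ is then within $\eta/2$ of $K(y_{j+1}-y_j)$, and similarly for $F'_z$. By \eqref{sq},
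\begin{equation}\label{edge}
|F_z(v,y)-\epsilon_{j+1}F'_z(v,y)|\leq\delta/\eta.
\end{equation}

Define $\Psi_j^z(y)=F_z(0,y)+\epsilon_1\cdots\epsilon_jF'_z(0,y)$. Let $m_j$ be the supremum over $z\in\mathcal Z_j$ of the mean of $|\Psi_j^z|$ on $B_j$. Then $m_1\geq\eta$. Fix $1\leq j<J$ and $z\in\mathcal Z_j$. Choose $\zeta$ supported in $B_j$, with $|\zeta|\leq1$ and $\zeta\Psi_j^z=|\Psi_j^z|$ there. We have
\[
\partial_tF_{z+t\zeta}(0,y)\big|_{t=0}=-\int F_z(0,v)\zeta(v)F_z(v,y)\,\der\nu(v).
\]
With \eqref{edge}, this gives for $y\in B_{j+1}$
\[
-\partial_t\Psi_{j+1}^{z+t\zeta}(y)\big|_{t=0}=\int_{B_j}\Big(|\Psi_j^z(v)|\,F_z(v,y)+O(\delta/\eta)\Big)\der\nu(v).
\]
Here the real part of $F_z(v,y)$ has a constant sign and modulus at least $\eta/2$. By Cauchy's formula, the left-hand side has modulus at most $1/r$ times the mean of $|\Psi_{j+1}^{z+t\zeta}(y)|$ over $|t|=r$. Averaging over $y$ yields $m_{j+1}\geq\eta^Cm_j-C\delta$. Hence $m_J\geq\eta^{CJ}-C\delta$.

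If $\delta\geq\eta^{C'J}$ for a suitable constant $C'$, then (ii) is trivial. Otherwise there is $z\in\mathcal Z_J$ with $|\Psi_J^z(x)|\geq\eta^{CJ}/2$.

\emph{Step 3: return to $z=0$.} The functions
\[
f_\pm(t)=F_{tz}(0,x)\pm\epsilon_1\cdots\epsilon_JF'_{tz}(0,x)
\]
are holomorphic near the disc $|t|\leq2$. On this disc they are bounded by a constant $C_1$, and $|f_+f_-|\leq\delta$. The functions $\log(|f_\pm|/C_1)$ are subharmonic and non-positive, and the Poisson kernel of the disc at $t=1$ is at least $1/3$. With means taken over $|t|=2$,
\[
\log\frac{|f_-(0)|}{C_1}+3\log\frac{|f_+(1)|}{C_1}\leq\operatorname{mean}\log\frac{|f_-f_+|}{C_1^2}\leq\log\frac\delta{C_1^2}.
\]
Since $f_+(1)=\Psi_J^z(x)$, this proves (ii).
\end{proof}

We now prove the proposition. Set $\eta=q^{-2\beta}$ and consider the symmetric set
\[
E=\{x:\|x\|\leq q^2,\ |K(x)|\geq\eta,\ |K'(x)|\geq\eta,\ K(x)K'(x)<0\}.
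\]
All the walks below have diameter $O(q^3)$, so $\tau\leq e^{-q}$ for each of them. By (i) with $J=1$, $|K|$ and $|K'|$ differ by at most $\eta$ on the ball of radius $q^2$. So $|K-K'|\leq3\eta$ on this ball outside $E$, and
\begin{equation}\label{split}
\|K-K'\|_2^2\lesssim q^{2d-4\beta}+\int_Eu^2\der\nu.
\end{equation}

\emph{The set $E$ is far from the origin.} Any $x$ is reached from $0$ in $O(1+\|x\|)$ steps on which $K$ and $K'$ are at least $c_0/2$, with bounded overlap of the unit balls. On $\Z^d$, take a shortest lattice path. On $\R^d$, subdivide the segment and use H\"older continuity. Part (ii), with a constant in place of $\eta$, gives $|K(x)-K'(x)|\leq e^{C(1+\|x\|)-\gamma q}$. Hence $\|x\|\geq cq$ for all $x\in E$.

\emph{The set $E$ is sparse.} The idea is that a graph with no short odd cycle is bipartite or sparse, as in \cite{AES}. Let $N$ be a power of two with $N\asymp c_3q/\log q$, where $c_3$ is small. Let $E_r=E\cap\{\|x\|\leq r\}$ and suppose that $x\in E_r$. For $0\leq i<N$, let $t_i$ be a nearest point of $\X$ to $ix/N$. We claim that the sets $E_r+t_i$ are disjoint.

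If not, $t_i-t_{i'}=e+e'$ for some $i>i'$ and $e,e'\in E$. Write $(i-i')/N=a/b$ in lowest terms. Then $b$ is a power of two and $0<a<b\leq N$, so $a$ is odd. The vector $b(e+e')-ax$ vanishes on $\R^d$, and is a sum of $O(N)$ unit vectors on $\Z^d$. We obtain a closed walk with $O(N)$ steps. Of these, $2b+a$ are taken from $E$, and the others are unit steps with positive sign. Since $2b+a$ is odd, (ii) gives
\[
2c_0\leq K(0)+K'(0)\leq\exp(CN\log q-\gamma q).
\]
This is false for small $c_3$ and large $q$, which proves the claim.

The $N$ translates lie in a ball of radius $O(r)$, so $|E_r|\lesssim r^d/N$. Summing over dyadic $r\geq cq$ gives
\[
\int_Eu^2\der\nu\lesssim q^{d-2\beta}/N\asymp q^{d-1-2\beta}\log q.
\]
The first term of \eqref{split} is smaller, because $2\beta-d>1$. \qed

\subsection{Proof of Proposition \ref{p:pair}}

Let $R=C_2\log n$, with $C_2$ chosen below. We perturb $K^\circ$ on two thin slabs. Set
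\[
S=(2\Z)^d\cap\big([R,R+\log R]\times[0,R]^{d-1}\big),\qquad H=cR^{-\beta}\sum_{j\in S}(\chi_j+\chi_{-j}),
\]
and $K_\pm=K^\circ\pm H$. The local size of $H$ satisfies $\sum_jh(j)\lesssim R^{d-1-\beta}\log R\lesssim1/R$. So $K_\pm\in\Theta_1$ for small $c$, and $\|H\|_2^2\asymp R^{d-1-2\beta}\log R$ has the required order.

Let $G$ be the operator associated with $K^\circ$. By the exponential case of Lemma~\ref{a:inv}, there is $0<\kappa\leq1/2$ such that $|G|(a,b)\lesssim e^{-2\kappa\|a-b\|}$ for all $\omega$. Lemma~\ref{l:score}, applied to $B=\psi_W\mathcal H\psi_W$, gives
\[
\log\frac{p_{K_+}}{p_{K_-}}=2\sum_{j\text{ odd}}\frac1j\tr\big((GB)^j\big).
\]
Insert the partition of unity between all the factors. By Lemma~\ref{a:trace},
\[
\big|\tr\big((GB)^j\big)\big|\leq C^j\sum_{a_1,b_1,\dots,a_j,b_j}\ \prod_{i=1}^je^{-2\kappa\|a_i-b_i\|}h(b_i-a_{i+1}),
\]
where $a_{j+1}=a_1$ takes $O(n)$ values. In a non-zero term, each $b_i-a_{i+1}$ has its first coordinate within $\log R+4$ of $\pm R$. Since $j$ is odd and the path is closed,
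\[
\sum_i\|a_i-b_i\|\geq R-j(\log R+4).
\]
Use half of the exponential decay for this constraint and the other half for the summation. We get
\[
\big|\tr\big((GB)^j\big)\big|\lesssim ne^{-\kappa R}(CR^{\kappa-1})^j.
\]
For large $n$ this is summable in $j$, and $C_2=2/\kappa$ gives the result. \qed

\subsection{Proof of Theorem \ref{th:spec}}

The two laws in Proposition~\ref{p:pair} are at total variation distance $O(1/n)$. The two-point method \cite[Chapter 2]{Tsy} and Plancherel's identity give the lower bound on $\Theta_1$, hence on $\Theta_0$.

For the upper bound, it suffices to find a $\Theta_0$-valued estimator and an integer $\ell\geq(\log n)^4$ such that
\begin{equation}\label{suff}
\sup_{K\in\Theta}\E_K\,\tau_\ell(K,\tilde K)\lesssim n^{-2\gamma_1}\quad\text{for some }0<\gamma_1\leq1.
\end{equation}
Indeed, Proposition~\ref{p:stab} then applies with $q=\gamma_1\log n$ outside an event of probability $O(n^{-\gamma_1})$, on which the loss is bounded.

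On $\Theta_1$, the estimator of Theorem~\ref{th:law} has $\E_K\D(K,\tilde K)\lesssim n^{-3/4}$. So \eqref{suff} follows from \eqref{tv} with $\ell=\lceil n^{1/(2d)}\rceil$.

On $\Theta_0$, take $\ell=\lceil(\log n)^4\rceil$ and use the minimum distance method of Yatracos \cite{Yat}. Domination, applied to the spectral density $\min(\hat K,\hat K')$, shows that $\tau_\ell(K,K')\leq\ell^d\|\hat K-\hat K'\|_1$. The functions $\hat K$ are bounded by $Aw$, and they are uniformly H\"older because $\beta>d$. For some $p>0$, they therefore admit $\epsilon$-nets in $L^1$ of cardinality at most $\exp(C\epsilon^{-p})$. Let $\mathcal N\subset\Theta_0$ give such a net for $\epsilon=n^{-1/(2p)}$.

For each pair in $\mathcal N$, choose an event $\mathcal A$ on $[0,\ell)^d$ that realizes $\tau_\ell$. Let $\bar P(\mathcal A)$ be its frequency among at least $cn/\ell^d$ disjoint translates of this cube in $W$. Let $\tilde K$ minimize $\max_{\mathcal A}|\bar P(\mathcal A)-\PP_{K'}(\mathcal A)|$ over $K'\in\mathcal N$. The triangle inequality gives
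\[
\tau_\ell(K,\tilde K)\leq3\ell^d\epsilon+2\max_{\mathcal A}|\bar P(\mathcal A)-\PP_K(\mathcal A)|.
\]
Adding a point changes $\bar P(\mathcal A)$ by $O(\ell^d/n)$, and there are at most $e^{C\sqrt n}$ events. By \eqref{conc} and a union bound, the last maximum has mean $O(\ell^dn^{-1/4})$. This proves \eqref{suff}. \qed

\appendix
\section{Technical Lemmas}

\begin{lem}\label{a:trace}
Let $H$ be even and, if $\X=\R^d$, of class $C^k$ on $a-b+[-3,3]^d$. Then $\chi_a\mathcal H\chi_b:\HH^*\to\HH$ has trace norm at most $Ch(a-b)$.
\end{lem}

\begin{proof}
The claim is immediate on $\Z^d$. On $\R^d$, multiplying $H$ by a smooth cutoff equal to $1$ on $a-b+[-2,2]^d$ and supported in $a-b+(-3,3)^d$ does not change the operator. We may thus assume that $|\hat H(\xi)|\lesssim h(a-b)(1+\|\xi\|)^{-k}$. With $e_\xi(x)=e^{2i\pi\langle x,\xi\rangle}$, the operator is
\[
\int\hat H(\xi)\,(\chi_ae_\xi)\otimes(\chi_be_{-\xi})\,\der\xi.
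\]
Each rank-one term has norm $O((1+\|\xi\|)^{2s})$, and $k>2s+d$.
\end{proof}

The next lemma is a version of the theorem of Jaffard \cite{Jaffard} and Baskakov \cite{Bask}. We give a proof because we need constants that do not depend on the subspace.

\begin{lem}\label{a:inv}
Let $\mathbb V$ be $\HH^*$ or one of the spaces $\HH_\omega$. Let $Q:\mathbb V\to\mathbb V^*$ be symmetric, with $\langle f,Qf\rangle\asymp\|f\|^2$ and $\|\chi_aQ\chi_b\|\lesssim u(a-b)$. Then $\|\chi_aQ^{-1}\chi_b\|\lesssim u(a-b)$, uniformly in $\mathbb V$. If the blocks of $Q$ decay exponentially, so do those of $Q^{-1}$, uniformly and possibly at a smaller rate.
\end{lem}

\begin{proof}
Define $\mathsf Jf=(\chi_af)_a$ and $\mathsf S(f_a)_a=\sum_a\chi_af_a$. These maps are bounded between $H^t$ and $\ell^2(\Z^d;H^t)$. This follows from the Leibniz rule for integers $t\geq0$, then by interpolation and duality for all $t$. They act between $\mathbb V$ and $\ell^2(\Z^d;\mathbb V)$, and $\mathsf{SJ}=\I$. On $\ell^2(\Z^d;\mathbb V)$, the quadratic form
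\[
\langle F,\tilde QF\rangle=\langle\mathsf SF,Q\mathsf SF\rangle+\|F-\mathsf{JS}F\|^2
\]
is comparable to $\|F\|^2$ and has the same block decay as $Q$. From $\tilde Q\mathsf J=\mathsf S^*Q$ we get $Q^{-1}=\mathsf S\tilde Q^{-1}\mathsf S^*$. It is therefore enough to bound the blocks of $\tilde Q^{-1}$.

Identify $\ell^2(\Z^d;\mathbb V)$ with its dual and write $\tilde Q=C(\I-B)$, with $B$ symmetric and $\|B\|\leq r<1$. For a symmetric block operator $Y$, put $[Y]=\sup_{a,b}\|Y_{ab}\|/u(a-b)$, and let $\theta=d/\beta<1$. Then
\[
\sum_b\|Y_{ab}\|\leq\sum_b\min\big(\|Y\|,[Y]u(a-b)\big)\lesssim\|Y\|^{1-\theta}[Y]^\theta.
\]
In each product $Y_{ai}Y_{ib}$, one factor spans at least half the distance from $a$ to $b$. Hence $[Y^2]\lesssim[Y]^{1+\theta}\|Y\|^{1-\theta}$. The numbers $t_j=r^{-2^j}[B^{2^j}]$ thus satisfy $t_{j+1}\leq Ct_j^{1+\theta}$, so $\log t_j\leq C(1+\theta)^j$ and $\sum_j[B^{2^j}]\leq C$. Since $u*u\lesssim u$, the product $(\I-B)^{-1}=\prod_{j\geq0}(\I+B^{2^j})$ has blocks $O(u(a-b))$.

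In the exponential case, $\|(B^j)_{ab}\|\leq\min(r^j,C^je^{-c\|a-b\|})$, and it suffices to sum over $j$.
\end{proof}

\begin{lem}\label{a:var}
Let $K\in\Theta_0$. Let $f$ be a bounded symmetric function on $\X^2$ that has bounded support and vanishes on the diagonal. Then $\var_K\int f\,\der(X-K(0)\nu)^{\otimes2}\lesssim\|f\|_2^2$.
\end{lem}

\begin{proof}
Let $\kappa_j$ be the cumulant measures of $X$. The variance is the integral of $f(x_1,x_2)f(x_3,x_4)$ against $\kappa_4+2\kappa_2(\der x_1,\der x_3)\kappa_2(\der x_2,\der x_4)$. Each $\kappa_j$ is a finite signed sum of terms in which some variables are identified and the density is a cyclic product of $K$ in the remaining ones, see \cite{BL16}. The terms that identify $x_1$ with $x_2$, or $x_3$ with $x_4$, vanish. In the others, use
\[
2|f(x_1,x_2)f(x_3,x_4)|\leq f(x_1,x_2)^2+f(x_3,x_4)^2.
\]
For the first square, every other variable is linked to $x_1$ or $x_2$ by a chain of factors $K$. Since $K$ is bounded and integrable, integrating out these variables leaves a bounded function of $(x_1,x_2)$. The second square is treated in the same way.
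\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AES} B. Andr\'asfai, P. Erd\H os and V. T. S\'os. On the connection between chromatic number, maximal clique and minimal degree of a graph. \emph{Discrete Math.} 8, 1974.
\bibitem{Ba13} Y. Baraud. Estimation of the density of a determinantal process. \emph{Confluentes Math.} 5, 2013.
\bibitem{Ba26} Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.
\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{Bask} A. G. Baskakov. Wiener's theorem and asymptotic estimates for elements of inverse matrices. \emph{Funct. Anal. Appl.} 24, 1990.
\bibitem{BL16} C. A. N. Biscio and F. Lavancier. Brillinger mixing of determinantal point processes and statistical applications. \emph{Electron. J. Stat.} 10, 2016.
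\bibitem{BL17} C. A. N. Biscio and F. Lavancier. Contrast estimation for parametric stationary determinantal point processes. \emph{Scand. J. Stat.} 44, 2017.
\bibitem{Brunel} V.-E. Brunel, A. Moitra, P. Rigollet and J. Urschel. Rates of estimation for determinantal point processes. \emph{COLT}, 2017.
\bibitem{DVJ} D. J. Daley and D. Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, Vol. I, 2nd edition. Springer, 2003.
\bibitem{FB} M. Fanuel and R. Bardenet. Nonparametric estimation of continuous DPPs with kernel methods. \emph{NeurIPS}, 2021.
\bibitem{GY} H.-O. Georgii and H. J. Yoo. Conditional intensity and Gibbsianness of determinantal point processes. \emph{J. Stat. Phys.} 118, 2005.
\bibitem{Goldman} A. Goldman. The Palm measure and the Voronoi tessellation for the Ginibre process. \emph{Ann. Appl. Probab.} 20, 2010.
\bibitem{Jaffard} S. Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 1990.
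\bibitem{KoTi} A. N. Kolmogorov and V. M. Tikhomirov. $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{KT} A. Kulesza and B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.} 5, 2012.
\bibitem{Launay} C. Launay, A. Desolneux and B. Galerne. Determinantal point processes for image processing. \emph{SIAM J. Imaging Sci.} 14, 2021.
\bibitem{LMR} F. Lavancier, J. M{\o}ller and E. Rubak. Determinantal point process models and statistical inference. \emph{J. R. Stat. Soc. B} 77, 2015.
\bibitem{Lyons} R. Lyons. Determinantal probability: basic properties and conjectures. \emph{Proceedings of the ICM}, Vol. IV, 2014.
\bibitem{Macchi} O. Macchi. The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.} 7, 1975.
\bibitem{Marton} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6, 1996.
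\bibitem{PP} R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.} 23, 2014.
\bibitem{PL} A. Poinas and F. Lavancier. Asymptotic approximation of the likelihood of stationary determinantal point processes. arXiv:2103.02310, 2021.
\bibitem{Samson} P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28, 2000.
\bibitem{ST} T. Shirai and Y. Takahashi. Random point fields associated with certain Fredholm determinants I. \emph{J. Funct. Anal.} 205, 2003.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Urschel} J. Urschel, V.-E. Brunel, A. Moitra and P. Rigollet. Learning determinantal point processes with moments and cycles. \emph{ICML}, 2017.
\bibitem{Yat} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
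\end{thebibliography}

\end{document}
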